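# A Smooth Structure for the Dirichlet Energy on H¹(Σ,N), and Newton's Method for Generalized Equations in the Energy Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Σ be a closed Riemannian surface and N a closed submanifold of a Euclidean space. The space H¹(Σ,N) sits at the critical Sobolev exponent, where the usual charts and retractions on manifolds of maps break down. We construct a Hilbert manifold structure on it, inducing the H¹ topology, for which the Dirichlet energy is of class C^∞ with Fredholm Hessian. No curvature, symmetry or small energy assumption is made. We deduce the Morse splitting lemma in the energy space. We also obtain Newton sequences for generalized equations that converge quadratically from a full H¹-neighborhood of a solution, provided that the solution lies in W^{1,q} for some q > 2 and that either metric regularity or, for minimization problems, quadratic growth holds. The charts and retractions are nonlocal.

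*Keywords:* Hilbert manifold, generalized equation, Newton's method, metric regularity, harmonic map, critical Sobolev exponent.

## 1. Introduction

We study inclusions

$$0\in f(u)+F(u) \tag{1}$$

whose unknown is a map of finite energy from a closed connected Riemannian surface $\Sigma$ into a closed smooth submanifold $N\subset\mathbb R^n$ of positive dimension. Thus $u$ belongs to

$$\mathcal M=H^1(\Sigma,N)=\{u\in H^1(\Sigma,\mathbb R^n): u(x)\in N\text{ a.e.}\}.$$

In the model case, $F$ describes constraints and $f$ is the differential of

$$E(u)=\int_\Sigma \tfrac12|du|^2+V(x,u),\qquad V\in C_c^\infty(\Sigma\times\mathbb R^n).$$

For $V=0$ and $F=0$, the solutions are the harmonic maps.

On a finite dimensional manifold with a retraction $R$, Adly, Ngai and Nguyen [1] proved quadratic convergence of the scheme

$$0\in f(u_k)+Df(u_k)v_k+F(R_{u_k}(v_k)),\qquad u_{k+1}=R_{u_k}(v_k), \tag{2}$$

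under metric regularity. An inexact version is studied in [12]. The paper [1] ends by asking for an infinite dimensional theory, in view of the calculus of variations. For equations, Newton's method on Banach manifolds is developed in [21, 22].

The obstacle for $E$ is that no suitable manifold is available at the level of the energy. The classical charts [7, 14] require a space of continuous maps, such as $W^{1,q}(\Sigma,N)$ with $q>2$, whereas the second variation of $E$ controls at best the $H^1$ norm. One usually changes the functional, as Sacks and Uhlenbeck did [15], or strengthens the topology. For instance, the local theory of Feehan and Maridakis [8] takes place in $W^{k,p}$ with $kp>2$, and [11] uses $H^s$ with $s>1$ for maps into a Lie group. The difficulty is not merely technical. For the pointwise version of the spherical retraction of [1, Example 2.4], the Newton operator is singular on a dense subset of $\mathcal M$ (Example 2.1 below).

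Our main result, Theorem 3.1, removes this obstacle for every $\Sigma$ and $N$. It gives a Hilbert manifold structure on $\mathcal M$ for which **the unmodified energy is $C^\infty$**, its critical points are the usual ones, and its Hessian is the identity plus a compact operator. We are not aware of an earlier result of this kind. The main point is the smoothness of $E$, rather than the existence of some atlas.

The charts combine two constructions. Parallel transport along the mollifications of $u$ moves all tangent fields into one fixed bundle. A square root of the energy, built from a commutator, then makes $E$ exactly quadratic up to terms of lower order.

Several ingredients have a history. Transport across scales is the idea of Tao's caloric gauge [19], and we use Kato's transport equation [10]. Commutators describing the normal part of $(-\Delta)^{s}u$ appear in the work of Da Lio and Rivière [5]. Changing variables to make an action quadratic recalls the Nicolai map [13]. A Hilbert structure at a critical exponent is known in a different setting, that of circle homeomorphisms [18].

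Section 2 collects the tools. Section 3 constructs the smooth structure. Section 4 proves local quadratic convergence of (2) in the $H^1$ norm, near solutions of class $W^{1,q}$ with $q>2$, under metric regularity or quadratic growth.

## 2. Notation and background

**Function spaces.** Functions on $\Sigma$ take values in $\mathbb R^n$ unless otherwise stated. Put

$$\Lambda=(1-\Delta)^{1/2},\qquad P=d\Lambda^{-1},\qquad \|h\|_{1,p}=\|\Lambda h\|_p,\qquad J=[3/2,4].$$

Then $P^*P=I-\Lambda^{-2}$. For $p<2$ let $p^*=2p/(2-p)$. For $q>2$ let $\mathcal M^q=W^{1,q}(\Sigma,N)$, a Banach submanifold of $W^{1,q}$. We use the Sobolev and Rellich theorems and the following classical facts.

**(E1)** $\Lambda$ and $P$ are pseudodifferential operators of orders 1 and 0. For $1<p<\infty$, the map $\Lambda:W^{1,p}\to L^p$ is an isomorphism and operators of order 0 are bounded on $L^p$. Commutation with a smooth function lowers the order by one [20]. Since $e^{-t\Lambda}$ is an $L^p$ contraction by subordination, for $\lambda>0$ we have

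$$\lambda\|h\|_p\le\|(\Lambda+\lambda)h\|_p,\qquad \|\Lambda h\|_p\le2\|(\Lambda+\lambda)h\|_p. \tag{3}$$

**(E2)** For $p\in J$, the commutators $[\beta,P]$ and $[\beta,P^*]$ have norm at most $C\|\beta\|_{H^1}$ on $L^p$. This is the Coifman–Rochberg–Weiss theorem [4, 2], together with $H^1\subset\mathrm{BMO}$.

**(E3)** The maximal operator $\mathrm M$ is bounded on $L^p$ for $p>1$. The potential $\mathcal Ih(x)=\int_\Sigma h(y)\operatorname{dist}(x,y)^{-1}dy$ maps $L^p$ to $L^{p^*}$ for $1<p<2$, and $L^q$ to $L^\infty$ for $q>2$ [17].

**(E4)** Smooth maps are dense in $\mathcal M$ [16].

**Retractions.** A retraction on a manifold is a smooth map $(x,v)\mapsto R_x(v)$, defined near the zero section of the tangent bundle, with $R_x(0)=x$ and $DR_x(0)=I$. We only need it for $x$ near a solution.

**Example 2.1 (failure of the pointwise retraction).** Let $N=\mathbb S^{n-1}$ with $n\ge3$, and let $R_u(v)=(u+v)/|u+v|$. At a Lipschitz map $u$, the Hessian of $E\circ R_u$ on tangent fields is

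$$\mathcal H_u(v)=\int_\Sigma|dv|^2-|du|^2|v|^2+\beta_u(v,v),$$

where $\beta_u$ comes from $V$ and is uniformly bounded. We claim that every nonempty open set $\mathcal U\subset\mathcal M$ contains a Lipschitz map for which $\mathcal H_u$ is degenerate.

By (E4), $\mathcal U$ contains a smooth map $w$ that is constant on a conformal disc $\{|z|<1\}$. Choose an orthonormal basis in which this constant is $e_1$, and fix an integer $l$ with $l-1>\operatorname{index}\mathcal H_w$. On the disc put

$$\theta=\min\{2\pi l,\ \varepsilon\log(1/|z|)\},\qquad w_s=\cos(s\theta)e_1+\sin(s\theta)e_2,$$

and let $w_s=w$ elsewhere. Since $\int|d\theta|^2=4\pi^2l\varepsilon$, all $w_s$ with $0\le s\le1$ lie in $\mathcal U$ when $\varepsilon$ is small.

For $2\le j\le l$, let $v_j=\sin(\theta/2)e_3$ on $\{2\pi(j-1)<\theta<2\pi j\}$ and $v_j=0$ elsewhere. These sets are disjoint, and

$$\mathcal H_{w_1}(v_j)=-\tfrac32\pi^2\varepsilon+O(e^{-4\pi/\varepsilon})<0.$$

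So the $(l-1)$-th eigenvalue of $\mathcal H_{w_s}$ is nonnegative at $s=0$ and negative at $s=1$. By continuity it vanishes for some $s$.

**Subcritical maps.** Let $B\subset H^1$ be bounded, open and convex, and let $Z$ be a Banach space. We call $g:B\to Z$ *subcritical* if it is $C^\infty$ and, for each $j\ge0$, there are $p<2$ and $C$ such that

$$\|D^jg(u)[h_1,\dots,h_j]\|\le C\prod_i\|h_i\|_{1,p}\qquad(u\in B). \tag{4}$$

The exponent may approach 2 as $j$ grows. By the Leibniz rule, bounded bilinear expressions in subcritical maps are subcritical.

Here is the basic example. Let $\chi$ be a smooth map from a Banach space $Z_0$ to a Euclidean space, with all derivatives of polynomial growth. Let $u\mapsto c_u$ be affine, with $c_0\in L^\infty(\Sigma,Z_0)$ and with linear part bounded from $W^{1,p}$ to $L^{p^*}(\Sigma,Z_0)$ for every $p\in[3/2,2)$. Taylor's formula and Hölder's inequality show that

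$$u\mapsto\chi\circ c_u\ \text{ is subcritical into }L^r\text{ for every }r<\infty, \tag{5}$$

because $p^*\to\infty$ as $p\to2$.

**Lemma 2.2 (chain rule).** *Let $g:B\to Z$ be subcritical. Let $\gamma$ map an open subset of a Banach space into $B$, and suppose that $\gamma$ is $C^j$ into $W^{1,p}$ for every $p<2$. Then $g\circ\gamma$ is $C^j$. Moreover, $Dg\circ\gamma$ is $C^j$ into $\mathcal L(W^{1,p},Z)$ for $p<2$ close enough to 2.*

*Proof.* Choose $p$ such that (4) holds up to order $j+3$, and extend these derivatives to $W^{1,p}$ by density. Since $B$ is convex, for $i\le j+1$ we have

$$\|D^ig(u')-D^ig(u)-D^{i+1}g(u)[u'-u]\|\le C\|u'-u\|_{1,p}^2$$

in the norm of $i$-linear maps on $W^{1,p}$. Hence $D^ig\circ\gamma$ is continuous and, if $j\ge1$, has derivative $(D^{i+1}g\circ\gamma)D\gamma$. Downward induction on $i$ finishes the proof. □

**Families of operators.** A family $T=(T_u)_{u\in B}$ of operators on $L^{3/2}$ is *admissible* if it has the following properties.

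- **(T1)** $\|T\|_J:=\sup_{u\in B,\,s\in J}\|T_u\|_{L^s\to L^s}<\infty$.
- **(T2)** For $s'<s$ in $J$ and $1/r=1/s'-1/s$, one has $\|T_{u'}-T_u\|_{L^s\to L^{s'}}\le C_{s,s'}\|u'-u\|_r$. Note that $2<r<\infty$.
- **(T3)** For $s'<s$ in $J$, the map $T$ is subcritical into $\mathcal L(L^s,L^{s'})$.
- **(T4)** For $2<q\le4$, the map $T$ is smooth from $B\cap W^{1,q}$, with the $W^{1,q}$ norm, into $\mathcal L(L^q)$, and $\|DT_u[h]\|_{L^q\to L^q}\le C_u\|h\|_\infty$.

By (5), multiplication by $\chi(u)$ is admissible when $\chi$ is a smooth matrix function that is constant outside a compact set.

A family is *smoothing* if it is subcritical into $\mathcal L(L^s,L^{s'})$ for all $s,s'\in(3/2,4)$. A fixed operator of order $-1$ is smoothing, since $W^{1,3/2}\subset L^4$.

**Lemma 2.3.** *Admissible families form an algebra. The product of an admissible and a smoothing family, in either order, is smoothing.*

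*Let $\chi$ be a power series with bounded coefficients, and let $T,\tilde T$ be admissible with $\|T\|_J,\|\tilde T\|_J\le1/2$. Then $\chi(T)$ is admissible. If $T-\tilde T$ is smoothing, so is $\chi(T)-\chi(\tilde T)$.*

*Proof.* The assertions about products follow by telescoping for (T2), and by inserting an intermediate exponent for (T3) and for smoothing. Properties (T1) and (T4) pass to products and to convergent power series. The constant in (T2) for $T^l$ is $O(l2^{-l})$.

For (T3), $D^j(T^l)$ is a sum of $l^j$ products, each with at most $j$ differentiated factors. Divide $[s',s]$ into $j$ fixed intervals, and let each differentiated factor cross one of them. Every other factor acts on a single Lebesgue space, with norm at most $1/2$. This gives (4) with constant $O(l^j2^{-l})$ and with $p$ independent of $l$, so the series can be summed.

The same argument applies to $T^l-\tilde T^l=\sum_iT^i(T-\tilde T)\tilde T^{l-1-i}$, in which the middle factor raises the exponent. The constant is then $O(l^{j+1}2^{-l})$. □

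## 3. Smoothness of the energy on the critical Sobolev space

**Theorem 3.1.** *The space $\mathcal M$, with its $H^1$ topology, carries a $C^\infty$ Hilbert manifold structure, independent of $V$, with the following properties.*

*(a) The energy $E$ is $C^\infty$. There is an atlas in whose charts the Hessian of $E$ is, at every point, the identity plus a compact operator. The inverses of these charts are sequentially weakly continuous into $H^1$.*

*(b) The inclusions $\mathcal M^q\to\mathcal M\to W^{1,p}(\Sigma,\mathbb R^n)$ are $C^\infty$ for $1<p<2<q<\infty$.*

*(c) Let $u^*\in\mathcal M^q$ for some $q>2$, and let $\Phi$ be a chart around $u^*$. Then, for $u\in\mathcal M$ near $u^*$,*

$$C^{-1}\|u-u^*\|_{H^1}\le\|\Phi(u)-\Phi(u^*)\|\le C\|u-u^*\|_{H^1}.$$

*(d) The critical points of $E$ are exactly the smooth solutions of its Euler–Lagrange equation. At such a point, the tangent space is the space of $H^1$ tangent fields along the map, and the Hessian is the usual second variation.*

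To prove the theorem, we fix $\bar u\in\mathcal M$ and construct a chart around it. Let $B_0$ be a small open ball of $H^1(\Sigma,\mathbb R^n)$ centered at $\bar u$.

**Transport across scales.** Let $\operatorname{pr}$ be the nearest point projection onto $N$. Choose a smooth, compactly supported field $\Pi$ of symmetric matrices on $\mathbb R^n$ with $\|\Pi\|\le1$, such that $\Pi(y)$ is the orthogonal projector onto $T_{\operatorname{pr}y}N$ for $y$ in a tubular neighborhood $N_\delta$. Put $\Pi^\perp=I-\Pi$ and $\Omega=[d\Pi,\Pi]$. The 1-form $\Omega$ takes skew-symmetric values.

For a $W^{1,1}$ curve $c$ in $\mathbb R^n$, let $\mathcal O(c)\in O(n)$ be the final value of the solution of

$$\dot\Gamma=\Omega(c)[\dot c]\,\Gamma,\qquad\Gamma(0)=I.$$

If $c$ stays in $N_\delta$, differentiation shows that $\Gamma^{-1}\Pi(c)\Gamma$ is constant.

Fix a smooth radial probability density $\varrho$ supported in the unit disc. For small $t$, put

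$$h^t(x)=\int_{T_x\Sigma}\varrho(\xi)\,h(\exp_xt\xi)\,d\xi.$$

With $D(x,t)$ denoting the geodesic disc, we have

$$|h^t(x)|\le\frac C{t^2}\int_{D(x,t)}|h|,\qquad|\partial_th^t(x)|\le\frac C{t^2}\int_{D(x,t)}|dh|. \tag{6}$$

Fix a small $\tau>0$ and put $a=\bar u^\tau$. Let $c_u(x)$ be the curve $t\mapsto u^t(x)$, $0\le t\le\tau$, followed by the segment from $u^\tau(x)$ to $a(x)$. Define

$$O_u(x)=\mathcal O(c_u(x)),\qquad Y^p=\{\phi\in L^p:\Pi(a)\phi=\phi\}.$$

For $u\in\mathcal M$, Poincaré's inequality gives $\operatorname{dist}(u^t(x),N)\le C\|du\|_{L^2(D(x,t))}$. We can therefore choose $\tau$, and then $B_0$, so small that the curves stay in $N_\delta$ for all $u\in\mathcal M\cap B_0$. Consequently,

$$O_u\Pi(u)=\Pi(a)O_u\qquad(u\in\mathcal M\cap B_0). \tag{7}$$

**Lemma 3.2.** *Multiplication by $O_u$ is an admissible family on $B_0$.*

*Proof.* The map $c\mapsto\Omega(c)[\dot c]$ is smooth from $W^{1,1}$ to $L^1$, with derivatives of at most linear growth. The solution of a linear differential equation depends smoothly on its $L^1$ coefficient. By Duhamel's formula, each of its derivatives is bounded on the set of skew-symmetric coefficients. Hence $\mathcal O$ is smooth on $W^{1,1}$, with derivatives of polynomial growth.

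By (6), $\int_0^\tau|\partial_th^t|\,dt\le C\mathcal I(|dh|)$. So by (E3), the linear part of $u\mapsto c_u$ is bounded from $W^{1,p}$ to $L^{p^*}(\Sigma,W^{1,1})$ for $p<2$, and from $W^{1,q}$ to $L^\infty(\Sigma,W^{1,1})$ for $q>2$. This gives (T3), by (5), and the smoothness in (T4). Property (T1) is clear.

Duhamel's formula also expresses $D\mathcal O(c)e$ as an integral. Integrating by parts the term containing $\dot e$, we find, for variations $e$ vanishing at the final time,

$$|D\mathcal O(c)e|\le C\Big(|e(0)|+\int|\dot c|\,|e|\,dt\Big).$$

If $y\in D(x,t)$, then $|h^t(x)|\le C\,\mathrm Mh(y)$. With (6), this yields

$$|DO_u[h]|\le C\big(\mathrm Mh+\mathcal I(|du|\,\mathrm Mh)\big).$$

For $2<r<\infty$, Hölder's inequality and (E3) bound the $L^r$ norm of the right side by $C_r(1+\|du\|_2)\|h\|_r$. Integration along segments of $B_0$ gives (T2). For $u\in W^{1,q}$, the right side is at most $C_u\|h\|_\infty$, which completes (T4). □

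**A square root of the energy.** Choose a smooth matrix field $b$ on $\Sigma$ close to $\Pi^\perp(\bar u)$ in $H^1$, and put

$$K_u=[\Pi^\perp(u)-b,P^*]P,\qquad z(u)=[b,P^*]du+\Pi^\perp(u)\Lambda^{-1}u.$$

Expanding the commutator shows that $K$ and its adjoint $K^*$ are admissible. The map $u\mapsto\Pi^\perp(u)$ is continuous in $H^1$. By (E2), we can thus choose $b$ and shrink $B_0$ so that

$$\|K\|_J,\ \|K^*\|_J\le1/10.$$

Since $P^*P=I-\Lambda^{-2}$, we have the identity

$$\psi(u):=\Pi(u)\Lambda u+P^*(\Pi^\perp(u)du)=(I-K_u)\Lambda u-z(u). \tag{8}$$

On $\mathcal M$ one has $\Pi^\perp(u)du=0$, so there $\psi(u)=\Pi(u)\Lambda u$ is a tangent field along $u$.

Define, by power series,

$$G_u=(I-K_u)^{-1},\qquad S_u=\big(I+\Pi(u)(G_u^*G_u-I)\Pi(u)\big)^{1/2}.$$

Here $\|G^*G-I\|_J\le(10/9)^2-1<1/4$, whence $\|S-I\|_J<1/7$. By Lemma 2.3, $G$, $G^*$ and $S$ are admissible. For $u\in\mathcal M\cap B_0$, the operator $S_u$ is self-adjoint on $L^2$ and commutes with the projector $\Pi(u)$. Therefore

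$$\|S_u\zeta\|_2=\|G_u\zeta\|_2\qquad\text{whenever }\Pi(u)\zeta=\zeta. \tag{9}$$

**The chart.** Choose $\mathbf n\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ equal to $y-\operatorname{pr}y$ near $N$, and put

$$m(u)=\Pi(u)(u-\bar u)+\mathbf n(u).$$

With $U_u=O_uS_u$ and a parameter $\lambda\ge1$, define

$$\Phi(u)=U_u\big(\psi(u)+\lambda m(u)\big). \tag{10}$$

The maps $m$ and $z$ are subcritical into $L^4$. Hence $\psi$ and $\Phi$ are subcritical into $L^p$ for every $p<2$. By (7), $\Phi$ sends $\mathcal M\cap B_0$ into $Y^2$.

The principal part of $\Phi$ is

$$A_u=U_u(\Lambda+\lambda-K_u\Lambda).$$

By (3) and the Neumann series, $A_u:W^{1,p}\to L^p$ is an isomorphism for $p\in J$, and

$$\tfrac23\|(\Lambda+\lambda)h\|_p\le\|A_uh\|_p\le2\|(\Lambda+\lambda)h\|_p. \tag{11}$$

Let $B$ be an open ball centered at $\bar u$, of radius $\rho\le1/\lambda$, with $\bar B\subset B_0$.

**Lemma 3.3.** *For $u,u'\in\bar B$, put $h=u'-u$ and $\mathcal T=\Phi(u')-\Phi(u)-A_uh$. If $3/2\le p<2$ and $g\in L^4$, then*

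$$\|\mathcal T\|_p\le C_p\|\Lambda u'-g\|_2\|h\|_{p^*}+C(1+\|g\|_4)\|h\|_4. \tag{12}$$

*If $2<q\le4$, $1/r=1/2-1/q$ and $g\in L^q$, then*

$$\|\mathcal T\|_2\le C\|\Lambda u'-g\|_2+C_q(1+\|g\|_q)\|h\|_r. \tag{13}$$

*The constants do not depend on $\lambda$, $\rho$ or $g$.*

*Proof.* With $T=U(I-K)$, formulas (8) and (10) give

$$\begin{aligned}\mathcal T={}&(T_{u'}-T_u)\Lambda u'-\big(U_{u'}z(u')-U_uz(u)\big)\\&+\lambda(U_{u'}-U_u)m(u')+\lambda U_u\big(m(u')-m(u)-h\big).\end{aligned}$$

Since $[b,P^*]d$ has order 0, we have $\|z(u')\|_4\le C$ and $\|z(u')-z(u)\|_2\le C\|h\|_4$. On $N$ one has $\mathbf n=0$ and $\Pi+D\mathbf n=I$. Hence, pointwise,

$$|m(u')|\le C|u'-\bar u|,\qquad|m(u')-m(u)-h|\le C(|u-\bar u|+|u'-\bar u|)|h|.$$

As $\lambda\rho\le1$, properties (T1) and (T2) bound the last three terms of $\mathcal T$ by $C\|h\|_4$ in $L^2$.

In the first term write $\Lambda u'=(\Lambda u'-g)+g$. For (12), apply (T2) with $(s,s')=(2,p)$ and with $(s,s')=(4,2)$. For (13), apply (T1), and (T2) with $(s,s')=(q,2)$, noting that $r\ge4$. □

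We now fix the parameters, using (12) with $p=3/2$. The embedding $W^{1,3/2}\subset L^4$ is compact, so (3) and Ehrling's lemma give

$$\|h\|_4\le\varepsilon(\lambda)\|(\Lambda+\lambda)h\|_{3/2},\qquad\varepsilon(\lambda)\to0\text{ as }\lambda\to\infty.$$

Choose first $g$ close to $\Lambda\bar u$ in $L^2$, then $\lambda$ large, and finally $\rho$ small. In this way $\|\mathcal T\|_{3/2}\le\frac13\|(\Lambda+\lambda)h\|_{3/2}$. By (11) and (3),

$$\|u'-u\|_{1,3/2}\le6\,\|\Phi(u')-\Phi(u)\|_{3/2}\qquad(u,u'\in\bar B). \tag{14}$$

In particular, $\Phi$ is injective on $\bar B$. From now on, constants may depend on $\lambda$.

**Lemma 3.4.** *Let $u_1\in B$ and $3/2\le p<2$.*

*(i) For $u\in\bar B$, one has $u\to u_1$ in $H^1$ if and only if $\Phi(u)\to\Phi(u_1)$ in $L^2$.*

*(ii) On some $H^1$-neighborhood of $u_1$, one has $\|u'-u\|_{1,p}\le C\|\Phi(u')-\Phi(u)\|_p$.*

*(iii) For $u\in B$, the derivative $D\Phi(u)$ extends to an isomorphism $W^{1,p}\to L^p$, whose inverse is bounded locally uniformly in $u$.*

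*Proof.* (i) By (14), either convergence implies $\|u-u_1\|_4\to0$. Apply (13) with $u'=u_1$ and $q=4$. Since $g$ can be taken arbitrarily close to $\Lambda u_1$ in $L^2$, we get $\|\mathcal T\|_2\to0$. The other convergence then follows from (11).

(ii) In (12), take $g$ close to $\Lambda u_1$ and $u'$ close to $u_1$. The first term is then absorbed by (11), and the second is controlled by (14).

(iii) Passing to derivatives in (12), we obtain, for every $g\in L^4$,

$$\|(D\Phi(u)-A_u)h\|_p\le C_p\|\Lambda u-g\|_2\|h\|_{1,p}+C(1+\|g\|_4)\|h\|_4.$$

The first coefficient can be made arbitrarily small, and $W^{1,p}\subset L^4$ is compact. Thus $D\Phi(u)-A_u$ is compact, and $D\Phi(u)$ is Fredholm of index zero. Passing to derivatives in (ii) shows that it is bounded below, locally uniformly in $u$. □

**Proposition 3.5.** *The map $\Phi$ is a homeomorphism from $\mathcal M\cap B$ onto an open set $\mathcal V\subset Y^2$. For $2<q\le4$, it restricts to a diffeomorphism from $\mathcal M^q\cap B$ onto $\mathcal V\cap Y^q$.*

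*Proof.* Put $\sigma(u)=G_u(\lambda m(u)-z(u))\in L^4$. By (8) and (10),

$$G_uU_u^{-1}\Phi(u)=\Lambda u+\sigma(u). \tag{15}$$

Hence $\Phi(u)\in L^q$ implies $u\in W^{1,q}$.

Next let $u\in\mathcal M^q\cap B$. On $\mathcal M$ we have $\Phi(u)=U_u\Pi(u)(\Lambda u+\lambda(u-\bar u))$, so $\Phi$ is smooth from $\mathcal M^q\cap B$ to $Y^q$ by (T4). Also by (T4), for any $\mu>0$, its derivative on

$$T_u\mathcal M^q=\{v\in W^{1,q}:\Pi(u)v=v\}$$

differs from $U_u\Pi(u)(\Lambda+\mu)$ by a compact operator. The operator $U_u$ is an isomorphism from $\Pi(u)L^q$ onto $Y^q$.

We claim that $\Pi(u)(\Lambda+\mu):T_u\mathcal M^q\to\Pi(u)L^q$ is invertible for large $\mu$. Approximating $\Pi(u)$ by smooth fields in the algebra $W^{1,q}$ gives, for each $\varepsilon>0$,

$$\|[\Lambda,\Pi(u)]h\|_q\le\varepsilon\|h\|_{1,q}+C_\varepsilon\|h\|_q.$$

With respect to the splitting $\Pi(u)\oplus\Pi^\perp(u)$, the off-diagonal part of $\Lambda+\mu$ is $(\Pi^\perp(u)-\Pi(u))[\Lambda,\Pi(u)]$. By (3), the diagonal part is therefore invertible for large $\mu$, and so is each of its two blocks. This proves the claim.

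Thus $D\Phi(u):T_u\mathcal M^q\to Y^q$ has index zero. It is injective by Lemma 3.4(iii). By the inverse function theorem, $\Phi:\mathcal M^q\cap B\to Y^q$ is a local diffeomorphism.

The set $\Phi(\mathcal M\cap\bar B)$ is closed in $Y^2$. Indeed, suppose that $\Phi(u_j)\to\phi$. By (14), $u_j$ converges in $W^{1,3/2}$ to some $u$, which lies in the weakly closed set $\mathcal M\cap\bar B$. By (11) and (12) with $g=0$, we get $\Phi(u_j)\to\Phi(u)$ in $L^{3/2}$. So $\phi=\Phi(u)$.

Finally, let $u_1\in\mathcal M\cap B$. By Lemma 3.4(i), there is an open ball $\mathcal B\subset Y^2$ around $\Phi(u_1)$ whose preimage in $\bar B$ lies in $B$. Give the convex set $\mathcal B\cap Y^4$ the $L^4$ topology. Its intersection with $\Phi(\mathcal M\cap\bar B)$ is closed by the preceding paragraph. It is open by (15) and the local diffeomorphism property, and nonempty by (E4) and Lemma 3.4(i). It is therefore all of $\mathcal B\cap Y^4$.

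By density and closedness, $\mathcal B\subset\Phi(\mathcal M\cap B)$. So the image is open, and Lemma 3.4(i) completes the proof. □

**Proposition 3.6.** *The inverse $\gamma:\mathcal V\to\mathcal M\cap B$ of $\Phi$ is $C^\infty$ into $W^{1,p}$ for $3/2\le p<2$, and*

$$\|D\gamma(\phi)\eta\|_{1,p}\le C_{p,\phi}\|\eta\|_p\qquad(\eta\in Y^2). \tag{16}$$

*It is also sequentially weakly continuous into $H^1$.*

*Proof.* By Lemma 3.4, $\gamma$ is locally Lipschitz into every $W^{1,p}$ with $p<2$. Put $L(\phi)=D\Phi(\gamma(\phi))$ and $h=\gamma(\phi+\eta)-\gamma(\phi)$. Since $\Phi$ is subcritical into $L^p$, there is $\hat p<2$ such that

$$\|\eta-L(\phi)h\|_p\le C\|h\|_{1,\hat p}^2=O(\|\eta\|_2^2).$$

By Lemma 3.4(iii), $\gamma$ is differentiable into $W^{1,p}$, with $D\gamma=L^{-1}|_{Y^2}$. This gives (16).

Say that an operator-valued function of $\phi$ is *$C^j$ with loss* if, for every target exponent $p<2$, it is $C^j$ in operator norm for some source exponent $\hat p<2$. Choosing the exponents from left to right shows that products preserve this property.

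Suppose that $\gamma$ is $C^j$ into every $W^{1,p}$ with $p<2$. By Lemma 2.2, $L$ is $C^j$ with loss. Consider the identity

$$L(\phi')^{-1}-L(\phi)^{-1}=-L(\phi')^{-1}\big(L(\phi')-L(\phi)\big)L(\phi)^{-1}.$$

With the local bounds of Lemma 3.4(iii), it shows that $L^{-1}$ is $C^0$ with loss. If $j\ge1$, it then shows that $L^{-1}$ is differentiable with loss, with derivative $-L^{-1}(DL)L^{-1}$. Iterating this formula, we see that $L^{-1}$ is $C^j$ with loss. Since $Y^2$ embeds in every $L^{\hat p}$ with $\hat p<2$, the map $\gamma$ is $C^{j+1}$ into every $W^{1,p}$. Smoothness follows by induction.

Now let $\phi_j\rightharpoonup\phi$, all in $\mathcal V$. Along a subsequence, $u_j=\gamma(\phi_j)$ converges to some $u\in\mathcal M\cap\bar B$, weakly in $H^1$ and strongly in $L^6$. By (12) with $g=0$,

$$\Phi(u_j)-\Phi(u)-A_u(u_j-u)\to0\quad\text{in }L^{3/2}.$$

Since $A_u(u_j-u)\rightharpoonup0$, we get $\Phi(u)=\phi$. By (14), $u=\gamma(\phi)$, so the whole sequence converges weakly to $\gamma(\phi)$. □

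*Proof of Theorem 3.1.* By Proposition 3.6 and Lemma 2.2, the composition of any subcritical map with $\gamma$ is smooth. We use this for both the transition maps and the energy.

*Compatibility of charts.* Keep $\Pi$, $\mathbf n$ and $\varrho$ fixed. Let $\tilde\Phi$ be a second chart, built from other data $\tilde{\bar u},\tilde\tau,\tilde b,\tilde\lambda$ on a ball $\tilde B$. We work on the convex set $B\cap\tilde B$.

The matrix $Q_u=\tilde O_uO_u^{-1}$ is the transport along the curve that runs from $a$ to $u^\tau$, then along $u^t$ to $u^{\tilde\tau}$, and then to $\tilde a$. This curve involves no small scales. It is a continuous affine function of $u\in L^1$ with values in $L^\infty(\Sigma,W^{1,1})$. Hence $Q$ is subcritical into $L^\infty$.

The difference $\tilde K-K=[b-\tilde b,P^*]P$ is a fixed operator of order $-1$, and so is its adjoint. By Lemma 2.3, the families $\tilde G-G$ and $\tilde G^*-G^*$ are smoothing, and then so is $\tilde S-S$. Since $\psi$ is the same for both charts,

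$$\tilde\Phi(u)=Q_u\Phi(u)+\tilde O_u\big[(\tilde S_u-S_u)\psi(u)+\tilde\lambda\tilde S_u\tilde m(u)-\lambda S_um(u)\big].$$

The bracket is subcritical into $L^3$, because $\psi$ is subcritical into $L^{7/4}$. So the last term, which we call $r(u)$, is subcritical into $L^2$. The transition map $\phi\mapsto Q_{\gamma(\phi)}\phi+r(\gamma(\phi))$ is therefore smooth. With Proposition 3.5, this defines the Hilbert manifold structure.

*Proof of (a).* For $u\in\mathcal M\cap B$, the field $\zeta=\psi(u)+\lambda m(u)$ is tangent along $u$. Since $O_u$ is orthogonal, (9) and (15) give

$$\|\Phi(u)\|_2=\|S_u\zeta\|_2=\|G_u\zeta\|_2=\|\Lambda u+\sigma(u)\|_2.$$

As $\|\Lambda u\|_2^2=\|du\|_2^2+\|u\|_2^2$, we obtain

$$E(\gamma(\phi))=\tfrac12\|\phi\|_2^2+W(\gamma(\phi)), \tag{17}$$

where

$$W(u)=-\langle\Lambda u,\sigma(u)\rangle-\tfrac12\|\sigma(u)\|_2^2-\tfrac12\|u\|_2^2+\int_\Sigma V(x,u).$$

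The map $\sigma$ is subcritical into $L^3$, and $u\mapsto\Lambda u$ is subcritical into $L^{3/2}$. Thus $W$ is subcritical, and $E\circ\gamma$ is $C^\infty$.

By (T1), (T2) and the bounds on $m$ and $z$ in Lemma 3.3, we have $\|\sigma(u')-\sigma(u)\|_2\le C\|u'-u\|_4$. Hence $W$ is sequentially weakly continuous, and so is $W\circ\gamma$ by Proposition 3.6. The form $\eta\mapsto D^2(W\circ\gamma)(\phi)[\eta,\eta]$ is a uniform limit, on the unit ball, of second difference quotients of $W\circ\gamma$. It is therefore sequentially weakly continuous, which means that the associated operator is compact.

*Proof of (b).* Propositions 3.5 and 3.6 cover $q\le4$ and $p\ge3/2$. The other exponents follow by inclusion.

*Proof of (c).* It suffices to treat the charts (10), and we may assume $q\le4$. Apply (13) with $u'=u^*$ and $g=\Lambda u^*$. This gives $\|\mathcal T\|_2\le C\|u-u^*\|_r$. The right side is at most $C\|u-u^*\|_{H^1}$. By Lemma 3.4(ii) with $p^*\ge r$, it is also at most $C\|\Phi(u)-\Phi(u^*)\|_2$. Both inequalities now follow from (11).

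*Proof of (d).* Let $u=\gamma(\phi)$ be critical. By (17), (4) and (16), there is $p\in[3/2,2)$ such that

$$|\langle\phi,\eta\rangle|=|DW(u)D\gamma(\phi)\eta|\le C\|\eta\|_p\qquad(\eta\in Y^2).$$

Hence $\phi\in Y^q$ with $q=p/(p-1)\in(2,3]$, and $u\in\mathcal M^q$ by Proposition 3.5. By (b), $u$ is critical for $E$ on $\mathcal M^q$. It is thus a $W^{1,q}$ solution of the Euler–Lagrange equation, and it is smooth by elliptic bootstrapping.

Conversely, if $u$ is a smooth solution, then $D(E\circ\gamma)(\phi)$ vanishes on the dense subspace $Y^4$, so $u$ is critical. By (c), the isomorphism $D\Phi(u):T_u\mathcal M^4\to Y^4$ extends to an isomorphism from the $H^1$ tangent fields onto $Y^2$. At a critical point it identifies the two Hessians on these dense subspaces, hence everywhere. □

The next consequence is stated without reference to the new structure.

**Corollary 3.7 (splitting lemma in the energy space).** *Let $u^*$ be a smooth critical point of $E$. There is a homeomorphism $u\mapsto(x_+,x_-,x_0)$ from an $H^1$-neighborhood of $u^*$ in $\mathcal M$ onto a neighborhood of $0$ in a Hilbert space $H_+\oplus H_-\oplus H_0$, such that*

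$$E(u)=E(u^*)+\|x_+\|^2-\|x_-\|^2+\chi(x_0).$$

*Here $\dim H_-$ and $\dim H_0$ are the index and the nullity of the second variation, and $\chi$ is smooth with vanishing 2-jet at $0$.*

*Proof.* The Gromoll–Meyer lemma [9] gives this normal form for any smooth function on a Hilbert space, near a critical point where its Hessian is the identity plus a compact operator. Apply Theorem 3.1(a) and (d). □

## 4. Convergence of Newton's method in the energy space

Theorem 3.1 allows the usual perturbation arguments to be carried out in $H^1$. The first follows the Lyusternik–Graves iteration as presented in [6]. The second is in the spirit of Bonnans [3].

To allow for Lagrange multipliers, we work on $\mathcal X=\mathcal M\times\mathbb R^l$ with $l\ge0$, and put

$$d\big((u,\mu),(u',\mu')\big)=\|u-u'\|_{H^1}+|\mu-\mu'|.$$

A set-valued map $\Psi$ from $\mathcal X$ to a Banach space is *metrically regular* at $x^*$ for $0\in\Psi(x^*)$ if, in a chart,

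$$\operatorname{dist}(x,\Psi^{-1}(z))\le\kappa\operatorname{dist}(z,\Psi(x))$$

for some $\kappa$ and all $(x,z)$ near $(x^*,0)$. This property does not depend on the chart.

**Theorem 4.1 (convergence under metric regularity).** *Let $Z$ be a Banach space, and let $x^*=(u^*,\mu^*)\in\mathcal X$ satisfy $0\in f(x^*)+F(x^*)$. Assume that*

*(i) $f$ is a $C^2$ map from a neighborhood of $x^*$ into $Z$, and $F:\mathcal X\rightrightarrows Z$ has closed graph;*

*(ii) $f+F$ is metrically regular at $x^*$ for $0$;*

*(iii) $u^*\in W^{1,q}$ for some $q>2$.*

*Let $R$ be any retraction for the structure of Theorem 3.1. Then there are $\varepsilon,C>0$ such that every $x_0$ with $d(x_0,x^*)<\varepsilon$ starts a sequence generated by (2) that converges to $x^*$ and satisfies*

$$d(x_{k+1},x^*)\le C\,d(x_k,x^*)^2.$$

*Proof.* Work in a chart with $x^*=0$. By the inverse function theorem, the equation $R_x(v)=y$ has a smooth local solution $v(x,y)$, with $v(x,x)=0$ and $\partial_yv(x,x)=I$. Put

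$$g_x(y)=f(y)-f(x)-Df(x)v(x,y).$$

If $g_x(y)\in(f+F)(y)$, then $v(x,y)$ is a step of (2) from $x$ to $y$.

We have $g_x(x)=0$ and $Dg_x(x)=0$. So there are $r,L>0$ such that, for $\|x\|,\|y\|\le r$,

$$\|Dg_x(y)\|\le L\|y-x\|,\qquad\|g_x(y)\|\le\tfrac L2\|y-x\|^2.$$

Take $\kappa$ strictly larger than a regularity constant. Shrink $r$ so that $4\kappa Lr\le1$ and the regularity inequality holds for $\|y\|\le r$ and $\|z\|\le2Lr^2$.

Fix $x$ with $\|x\|\le r$, and set $y_0=0$. Metric regularity successively provides points $y_{i+1}\in(f+F)^{-1}(g_x(y_i))$ with

$$\|y_1\|\le\tfrac{\kappa L}2\|x\|^2,\qquad\|y_{i+1}-y_i\|\le\kappa\|g_x(y_i)-g_x(y_{i-1})\|\le\tfrac12\|y_i-y_{i-1}\|.$$

These points stay in the ball of radius $\kappa L\|x\|^2\le\|x\|/4$ and converge to some $y$. Since the graph of $F$ is closed, $g_x(y)\in(f+F)(y)$.

Repeating this step gives quadratic convergence in the chart. Theorem 3.1(c) transfers it to the distance $d$. □

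**Corollary 4.2.** *Let $u^*$ be a smooth critical point of $E$, of any index, whose second variation is nondegenerate. Let $f$ be the differential of $E$ read in a chart, let $F=0$, and let $R$ be a retraction for the structure of Theorem 3.1. Then the step (2) is uniquely defined on an $H^1$-neighborhood of $u^*$. From every starting point close enough to $u^*$ in $H^1$, the iterates converge quadratically in $H^1$.*

*Proof.* By Theorem 3.1(a) and (d), $Df(u^*)$ is injective and of the form identity plus compact. Hence $Df$ is invertible near $u^*$, and Theorem 4.1 applies. □

For spheres of dimension at least two, Example 2.1 shows that this conclusion fails for the pointwise retraction.

We turn to the minimization of $E+\Theta$, where $\Theta:\mathcal M\to(-\infty,+\infty]$ is sequentially weakly lower semicontinuous in $H^1$. Examples are the total variation and the indicator function of $\{u:u(x)\in C(x)\text{ a.e.}\}$, where the sets $C(x)\subset N$ are closed. The latter covers obstacles, as well as Dirichlet conditions outside a subdomain.

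Fix a chart (10), and put $e=E\circ\gamma$ and $\vartheta=\Theta\circ\gamma$. The optimality condition is (1) with

$$f=\nabla e\circ\Phi,\qquad F=\hat\partial\vartheta\circ\Phi,$$

where $\hat\partial$ is the Fréchet subdifferential. We use the retraction $R_u(v)=\gamma(\Phi(u)+v)$. Let $e_\phi$ be the second order Taylor polynomial of $e$ at $\phi$.

**Theorem 4.3 (convergence under quadratic growth).** *Let $u^*=\gamma(\phi^*)$ belong to $W^{1,q}$ for some $q>2$, with $\Theta(u^*)<\infty$. Suppose that for some $c_0>0$ and all $u\in\mathcal M$ near $u^*$,*

$$(E+\Theta)(u)\ge(E+\Theta)(u^*)+c_0\|u-u^*\|_{H^1}^2.$$

*Then there is a closed ball $\mathcal B\subset\mathcal V$ centered at $\phi^*$ such that the iteration*

$$\phi_{k+1}\in\operatorname*{argmin}_{\mathcal B}\,(e_{\phi_k}+\vartheta)$$

*is well defined for every $\phi_0\in\mathcal B$. For every choice of minimizers, the maps $u_k=\gamma(\phi_k)$ satisfy (2) and converge to $u^*$, with*

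$$\|u_{k+1}-u^*\|_{H^1}\le C\|u_k-u^*\|_{H^1}^2.$$

*Proof.* By Theorem 3.1(c), $e+\vartheta$ has quadratic growth near $\phi^*$, with some constant $c>0$. Choose the radius $r$ of $\mathcal B$ so that this growth holds on $\mathcal B$, the map $D^2e$ is $L$-Lipschitz on $\mathcal B$, and $4Lr\le c$.

Let $\phi\in\mathcal B$. By Theorem 3.1(a), both $e_\phi$ and $\vartheta$ are sequentially weakly lower semicontinuous on $\mathcal B$. So their sum has a minimizer $y$. Put $\alpha=\|y-\phi^*\|$ and $\beta=\|\phi-\phi^*\|$. Comparing $y$ with $\phi^*$ gives

$$c\alpha^2\le(e-e_\phi)(y)-(e-e_\phi)(\phi^*)\le\tfrac L2(\alpha+\beta)^2\alpha\le L(\alpha^2+\beta^2)\alpha.$$

Therefore $\alpha\le(2L/c)\beta^2\le\beta/2$.

In particular, $y$ is interior to $\mathcal B$, so $0\in\nabla e_\phi(y)+\hat\partial\vartheta(y)$. This is (2) with $v=y-\phi$. Theorem 3.1(c) gives the estimate in $H^1$. □

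## 5. Concluding remarks

For maps from a closed surface into a closed manifold, the failure of the Dirichlet energy to be smooth in its own topology comes from the pointwise charts. In the charts (10), the energy is a square plus a smooth, weakly continuous term. The scheme of [1] then applies locally in $H^1$, which answers the closing question of that paper for this class of variational problems.

The results have several limits. The smooth structure may depend on the metric of $\Sigma$, the embedding of $N$ and the mollifier. Evaluating the retraction requires inverting the nonlocal map $\Phi$, and we make no claim about its cost or about discretizations. The theory is local and does not rule out bubbling, so it gives no global Palais–Smale condition.

It would be useful to find an explicit retraction for this structure, and to treat critical energies on domains of other dimensions.
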